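# Multivariate McCormick relaxations of bounded arity can need every auxiliary variable

Claude

*Autonomous unpublished manuscript*

**Abstract** Tsoukalas and Mitsos (J Glob Optim 59:633–662, 2014) extend McCormick's relaxations to multivariate outer functions and propose to match the auxiliary variable method by adding a few variables for repeated subexpressions. Herein, it is shown that in the worst case none of these variables can be saved by rewriting the function. For all $r$ and $k$, a function on a box is constructed that has $r$ repeated subexpressions and whose convex envelope is obtained with $r$ auxiliary variables. With $r-1$ auxiliary variables, no factorization whose outer functions have at most $k$ arguments gives the envelope, whatever its length. The example is built from largest eigenvalues of matrices whose order does not depend on $k$. For any $p>2$ this order can be chosen so that $N$ factors leave an error $\Omega(N^{-p})$. If $k$ is large enough to admit the outer functions of the example, the error $O(N^{-1/2})$ is attainable. For $r=1$, the impossibility of an exact relaxation is also proved for a sum of bivariate fractional terms.

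**Keywords** Convex relaxation · McCormick relaxations · Auxiliary variable method · Lower bounds · Fractional terms · Global optimization

## 1 Introduction

Deterministic global optimization has two standard ways to relax a factorable function. McCormick's method [7] propagates convex/concave relaxations through the factors and stays in the original space. The auxiliary variable method (AVM) [13,14] introduces one variable per factor. The AVM can be tighter, because all occurrences of a repeated subexpression must take the same value. McCormick's method can be much faster when there are few variables and long expressions [8].

Tsoukalas and Mitsos [15] generalize McCormick's composition theorem to multivariate outer functions and interpret the result as a decomposition of the AVM. In their Sect. 4 they close the gap between the two methods in an example by giving a variable to the repeated subexpression alone, and in their Sect. 8 they suggest exploring such hybrids. This was done computationally by Najman et al. [9].

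How few auxiliary variables are enough? The answer cannot be read off an expression, since a function has many factorizations. One may rearrange the expression, enlarge the library of outer functions, or tighten the bounds of the factors [10]. One may even write $g=\max(g,\ell_1,\ell_2,\dots)$ with affine underestimators $\ell_i$. This last device gives every polyhedral envelope with no auxiliary variable at all. It is therefore conceivable that longer expressions and richer outer functions can always replace at least some of the variables.

Herein, this is disproved for every bound $k$ on the number of arguments of an outer function. For each $r$ we give a function whose envelope is obtained with $r$ auxiliary variables, and not with $r-1$, for any factorization of any finite length. The outer functions, their relaxations and their domains may all be tailored to the instance. Moreover, the length needed for accuracy $\varepsilon$ grows as a power of $1/\varepsilon$, although the function and its dimension are fixed.

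The closest lower bounds concern input-convex neural networks. Hertrich and Loho [5] bound their size from below by extension complexity. Hertrich and Stargalla [6] show that they can need exponential size even for polytopes with small extended formulations. That separation concerns exact representation by maxima and weighted sums, without auxiliary variables, and finite size always suffices there. Fawzi [3] and Saunderson [11] prove that certain cones have no lifted representation by products of small cones. Their obstructions hold for any number of additional variables, so they do not distinguish $r$ from $r-1$.

Our proof builds on the idea that the pieces of an indecomposable convex set must be copies of that set. This idea is classical [12] and was used for depth lower bounds by Bakaev et al. [1]; see [2] for depth lower bounds under approximation. As in [3,11], we also exploit that faces of the semidefinite cone have large intersections. The new ingredient is an approximate rigidity lemma that survives $r-1$ auxiliary variables.

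Section 2 defines the class of relaxations. Section 3 gives the example, the main theorem and an upper bound. The rigidity lemma is proved in Sect. 4 and applied in Sect. 5. Section 6 treats fractional terms, and Sect. 7 lists open questions.

## 2 Relaxations with few auxiliary variables

Let $Z\subset\mathbb R^n$ be a box. A *factorization* of $g:Z\to\mathbb R$ of *length* $N>n$ and *arity* $k$ is a list $f_1,\dots,f_N$ with $f_j(z)=z_j$ for $j\le n$, $f_N=g$, and
$$f_j=F_j\big((f_i)_{i\in I_j}\big),\qquad I_j\subset\{1,\dots,j-1\},\quad |I_j|\le k,\qquad j>n .$$
Each $F_j$ comes with a compact convex set $X_j$ containing the range of its arguments, and with convex/concave relaxations $F_j^{cv},F_j^{cc}$ on $X_j$. These are assumed lower and upper semicontinuous, respectively.

Let $S\subset\{n+1,\dots,N\}$ index the factors that receive an auxiliary variable $w_j$. For $j>n$ define recursively
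$$\begin{aligned}
f_j^{cv}(z,w)&=\min_{x\in X_j}\{F_j^{cv}(x)\mid x_i\in B_i(z,w),\ i\in I_j\},\\
f_j^{cc}(z,w)&=\max_{x\in X_j}\{F_j^{cc}(x)\mid x_i\in B_i(z,w),\ i\in I_j\},
\end{aligned}\tag{1}$$
with $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$. Here $B_i=\{z_i\}$ for $i\le n$, $B_i=\{w_i\}$ for $i\in S$, and $B_i=[f_i^{cv},f_i^{cc}]$ otherwise. The resulting relaxation is
$$g^S(z)=\inf_w\{f_N^{cv}(z,w)\mid f_j^{cv}(z,w)\le w_j\le f_j^{cc}(z,w),\ j\in S\}.\tag{2}$$
For $S=\emptyset$ this is the multivariate McCormick relaxation [15, Theorem 2]. For $S=\{n+1,\dots,N\}$ it is the AVM.

The choice $w_j=f_j(z)$ shows that $g^S\le g$, and convexity follows as in [15]. Hence $g^S\le g^{env}$, where $g^{env}$ is the convex envelope. We call $\sup_Z(g^{env}-g^S)$ the *error* of the relaxation.

The lower bound uses only the following structure. A *convex circuit* of length $L$ and fan-in $\kappa$ is a list of functions $\varphi_1,\dots,\varphi_L$ of $(z,w)$. Each is either an affine *input* or a *gate*
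$$\varphi_j=h_j\big((\varphi_i)_{i\in J_j}\big),\qquad J_j\subset\{1,\dots,j-1\},\quad |J_j|\le\kappa,$$
where $h_j:\mathbb R^{J_j}\to\mathbb R$ is convex, nondecreasing and continuously differentiable. The last function is a gate. All $\varphi_j$ are then convex.

**Lemma 1** *Let $g^S$ come from a factorization of length $N$ and arity $k$. Let $G$ be continuous on a compact set $Z'\subset Z$, with $|g^S-G|<\varepsilon$ on $Z'$. Then there are a convex circuit of length $L\le 8N$ and fan-in $2k$, and a compact box $W\subset\mathbb R^S$, such that*
$$\Big|\min_{w\in W}\varphi_L(z,w)-G(z)\Big|<\varepsilon\qquad\text{for all }z\in Z'.$$

*Proof* See the Appendix. □

## 3 Lower bound theorem

The envelopes of our examples are obtained from the following observation.

**Proposition 1** *Let $\mathcal A$ be a box and let $H$ be convex and continuous on $\mathcal A\times[-1,1]^r$. The convex envelope of*
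$$g(A,u)=H(A,\,2u_1^2-1,\dots,2u_r^2-1)\tag{3}$$
*on $Z=\mathcal A\times[-1,1]^r$ is*
$$g^{env}(A,u)=\min_y\{H(A,y)\mid 2u_j^2-1\le y_j\le1,\ j=1,\dots,r\}.\tag{4}$$

*Proof* The right-hand side is convex and underestimates $g$. If $y$ is feasible, then $u$ is a convex combination of the points with coordinates $\pm\sqrt{(1+y_j)/2}$. At all of these points $g(A,\cdot)=H(A,y)$, so $g^{env}(A,u)\le H(A,y)$. □

Let $\mathcal A$ be the box of $m$-tuples $A=(A_1,\dots,A_m)$ of symmetric $d\times d$ matrices with entries in $[-1,1]$. With $E_j=e_je_j^T-I/d$, take
$$H(A,y)=\sum_{i=1}^m\lambda_{\max}\Big(A_i+\sum_{j=1}^r y_jE_j\Big).\tag{5}$$
The *natural factorization* of (3), (5) computes the $r$ factors $y_j=2u_j^2-1$, then the $m$ terms of (5), then their sum. Every outer function is relaxed by its envelopes. The only repeated factors are the $y_j$. The arity is
$$k_0=d(d+1)/2+r,$$
which does not depend on $m$.

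**Theorem 1** *Let $r,k\ge1$, $d>3r$ and $m\ge k+2$, and let $g$ be given by (3), (5).*

1. *The natural factorization gives $g^S=g^{env}$ whenever $S$ contains the $r$ factors $y_j$.*
2. *There is $c=c(r,d,m)>0$ such that, for every factorization of $g$ of arity $k$ and length $N$, and every $S$ with $|S|\le r-1$,*
$$\sup_Z\,(g^{env}-g^S)\ \ge\ cN^{-p},\qquad p=2+\frac{12r+7}{d-3r}.$$

Note that $k$ may be arbitrarily large compared with $k_0$, and that $p\to2$ as $d\to\infty$.

Part 1 is immediate. At a feasible point of (2), the variables for the $y_j$ satisfy the constraints of (4), and the objective is at least the corresponding value of $H$. Part 2 is proved in Sect. 5. We first show that a power of $N$ is the correct form of the bound.

**Proposition 2** *For every integer $Q\ge1$, the function (3), (5) has a factorization of arity $k_0$ and length $O(Q^2)$ whose relaxation with $r-1$ auxiliary variables has error at most $m/Q$. The implied constant depends on $r,d,m$.*

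*Proof* Write $y'=(y_1,\dots,y_{r-1})$. For $|a|\le1$ define the convex outer function
$$F_a(A_i,y')=\min_{|\eta|\le1}\Big\{\lambda_{\max}\Big(A_i+\sum_{j<r}y_jE_j+\eta E_r\Big)-a\eta\Big\}.$$
Let $D_{i,b}$ be the maximum of $\sum_{l\le i}F_{a_l}(A_l,y')$ over $a_1,\dots,a_i\in[-1,1]\cap\frac1Q\mathbb Z$ with sum $b$. The recursion $D_{i,b}=\max_a(D_{i-1,b-a}+F_a(A_i,y'))$ computes all of these with $O(Q^2)$ binary operations. Since $D_{m,b}+by_r\le g$, we have the factorization
$$g=\max\big(g,\ \max_b\,(D_{m,b}+by_r)\big).$$
Use envelopes for all outer functions and give variables $w$ to $y'$. With $B=[2u_r^2-1,1]$, the objective in (2) is at least
$$\max_b\Big(D_{m,b}(A,w)+\min_{\eta\in B}b\eta\Big).$$

Let $\eta^*$ minimize $H(A,w,\cdot)$ on $B$. The $m$ terms of $H$ are 1-Lipschitz in $\eta$. By optimality they have subgradients $a_i\in[-1,1]$ at $\eta^*$ with $(\sum_i a_i)(\eta-\eta^*)\ge0$ on $B$. Therefore
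$$\sum_iF_{a_i}(A_i,w)+\min_{\eta\in B}\Big(\sum_ia_i\Big)\eta=H(A,w,\eta^*)\ge g^{env}(A,u).$$
Rounding each $a_i$ to the nearest multiple of $1/Q$ changes the left-hand side by at most $m/Q$. □

## 4 Rigidity of nonnegative remainders

Here and in Sect. 5, the assumptions of Theorem 1 hold and $q=d-3r$. The constants $C$, and those implied by $O(\cdot)$, depend only on $r,d,m$. Tuples of matrices carry the trace inner product and its norm.

Let $\theta$ be uniformly distributed on the $(m-1)(d-1)$-dimensional polytope
$$\Theta=\Big\{\theta\in\mathbb R_+^{m\times d}\ \Big|\ \sum_j\theta_{ij}=1\ \ \forall i,\quad \sum_i\theta_{ij}=m/d\ \ \forall j\Big\}.$$
Define the unit vectors $v_i(\theta)=(\sqrt{\theta_{i1}},\dots,\sqrt{\theta_{id}})^T$ and the tuple
$$\Gamma(\theta)=(v_1v_1^T,\dots,v_mv_m^T).$$
The $\Gamma(\theta)$ will be gradients of the envelope.

**Lemma 2** *Let $0<t\le1$.*

1. *If $T\subset\mathbb R^d$ is a subspace with $\dim T\le3r$, then $\Pr[\operatorname{dist}(v_i,T)<t]\le Ct^q$ for each $i$.*
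2. *If $V$ is a subspace of tuples with $\dim V\le(2k+1)r$, then $\Pr[\operatorname{dist}(\Gamma,V)<t]\le Ct^q$.*
3. *Let $\mathcal E$ be a subspace of $\{(a,b)\in\mathbb R^m\times\mathbb R^r\mid\sum_ia_i=0\}$ with $\dim\mathcal E\le r$. Put*
$$M_\theta(a,b)=\Big(\sum_ia_i\theta_{ij}-b_j\Big)_{j=1}^r .$$
*Let $\sigma(\theta)$ be the largest number in $[0,1]$ with $\|M_\theta(a,b)\|\ge\sigma(\theta)\|(a,b)\|$ on $\mathcal E$. Then $\Pr[\sigma\le t]\le Ct$.*

*Proof* These are standard covering estimates; see the Appendix. □

Part 3 fails for $\dim\mathcal E=r+1$, where $\sigma\equiv0$. This is the source of the threshold in Theorem 1.

Write $[Y]_i$ for the tuple with $Y$ in position $i$ and zeros elsewhere. Let $\mathcal T(\theta)\subset\mathcal A$ consist of the *test points*
$$0,\qquad [I]_i,\qquad(-E_j,\dots,-E_j),\qquad[-\xi\xi^T]_i,\tag{6}$$
for $i\le m$, $j\le r$, and $\xi\perp v_i(\theta)$ with $\|\xi\|\le1$. Only the last kind depends on $\theta$.

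The next lemma considers nonnegative functions that almost vanish at the test points. If their nonlinear parts span at most $r$ dimensions, then their linear parts are, for most $\theta$, close to a multiple of $\Gamma(\theta)$ modulo a fixed small subspace.

**Lemma 3** *Let $0<\varepsilon,\nu\le1$ and let $\psi:\mathcal A\to\mathbb R^r$ be any map. For each $\theta\in\Theta$ let*
$$e_\theta(A)=\mu(\theta)^T\psi(A)-\langle U(\theta),A\rangle-\beta(\theta),$$
*where $\mu$ is bounded. Suppose that $0\le e_\theta\le1$ on $\mathcal A$ and $e_\theta\le\varepsilon$ on $\mathcal T(\theta)$. Then there are a set $\Theta'$ with $\Pr[\theta\notin\Theta']\le C\nu^q$, a subspace $V$ with $\dim V\le r$, and a function $\sigma$ as in Lemma 2(3), such that*
$$\sigma(\theta)\operatorname{dist}\big(U(\theta),\,V+\mathbb R\,\Gamma(\theta)\big)\le C\delta\quad\text{on }\Theta',\qquad \delta=\nu^{-6r-2}\sqrt\varepsilon .$$

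*Proof* *Step 1: elimination of $\psi$.* We choose reference points $\theta^1,\dots,\theta^{3r}$ in three consecutive groups of $r$. Write $v_i^l=v_i(\theta^l)$ and $\mu^l=\mu(\theta^l)$, and start with $\Theta_0=\Theta$.

Choose $\theta^l\in\Theta_{l-1}$ so that the distance of $\mu^l$ from the span of the earlier $\mu^{l'}$ of the same group is at least half the supremum of this distance over $\Theta_{l-1}$. Then put
$$\Theta_l=\{\theta\in\Theta_{l-1}\mid \operatorname{dist}(v_i(\theta),\operatorname{span}(v_i^1,\dots,v_i^l))\ge\nu\ \ \forall i\}.$$
By Lemma 2(1), each step removes probability at most $C\nu^q$. If some $\Theta_l$ is empty, take $\Theta'=\emptyset$. Otherwise take $\Theta'=\Theta_{3r}$.

Within a group $\tau$, this is Gram–Schmidt orthogonalization with pivoting. Let $n_l$ be the residual of $\mu^l$. Either all $r$ residuals are nonzero, or the supremum is zero from some step on. In both cases the $\mu^l$ with $n_l\ne0$ span a space containing $\mu(\Theta')$. Moreover $|\mu(\theta)^Tn_l|\le2\|n_l\|^2$ on $\Theta_{l-1}$, a set that contains $\Theta'$ and all later reference points. Back substitution thus gives linear functionals $c_l$ on $\mathbb R^r$ with
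$$\mu(\theta)=\sum_{l\in\tau}c_l(\mu(\theta))\,\mu^l,\qquad|c_l(\mu(\theta))|\le3^r\qquad(\theta\in\Theta').$$

Fix $\theta\in\Theta'$ and omit it from the notation. Put $D^\tau=U-\sum_{l\in\tau}c_l(\mu)U(\theta^l)$. The function $e_\theta-\sum_{l\in\tau}c_l(\mu)e_{\theta^l}$ is affine, with linear part $-D^\tau$, and its value at the test point $0$ is $O(\varepsilon)$. Hence
$$-\langle D^\tau,A\rangle=e_\theta(A)-\sum_{l\in\tau}c_l(\mu)e_{\theta^l}(A)+O(\varepsilon)\qquad(A\in\mathcal A).\tag{7}$$

*Step 2: one block and one group.* Fix $i$, and let $K^\tau$ be the orthogonal complement of $\{v_i^l\mid l\in\tau\}$. For a unit vector $\xi\in K^\tau$, the point $[-\xi\xi^T]_i$ is a test point for every reference point of the group. So (7) gives
$$\xi^TD_i^\tau\xi=e_\theta([-\xi\xi^T]_i)+O(\varepsilon).\tag{8}$$
For a suitable $C$, the form $D_i^\tau+C\varepsilon I$ is therefore positive semidefinite on $K^\tau$. Its norm is $O(1)$ on $K^\tau$ and $O(\varepsilon)$ on $K^\tau\cap v_i^\perp$.

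Let $\xi_0$ be the normalized projection of $v_i$ onto the intersection of the three spaces $K^\tau$. Then $v_i^T\xi_0\ge\nu$, since $\theta\in\Theta'$. Define
$$\alpha_i=e_\theta([-\xi_0\xi_0^T]_i)\big/(v_i^T\xi_0)^2,$$
which does not depend on $\tau$. A unit vector $\xi\in K^\tau$ can be written as $\xi=t\xi_0+\xi'$, where
$$t=\frac{v_i^T\xi}{v_i^T\xi_0},\qquad \xi'\in K^\tau\cap v_i^\perp,\qquad |t|\le\frac1\nu,\qquad\|\xi'\|\le\frac2\nu.$$
Expand the semidefinite form at $\xi$, bound the mixed term by the Cauchy–Schwarz inequality, and use (8) for $\xi_0$. This yields
$$\xi^T(D_i^\tau-\alpha_iv_iv_i^T)\xi=O(\nu^{-2}\sqrt\varepsilon).\tag{9}$$
By polarization, the same bound holds for the bilinear form on unit vectors of $K^\tau$.

*Step 3: combining the groups.* Extend $v_i^1,\dots,v_i^{3r}$ by an orthonormal basis of their orthogonal complement. This gives a basis of unit vectors whose determinant is at least $\nu^{3r}$ in absolute value. The dual basis $\zeta_1,\dots,\zeta_d$ satisfies $\|\zeta_l\|\le\nu^{-3r}$, and $\zeta_l\in K^\tau$ whenever $l\notin\tau$.

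For each unordered pair $\{l,l'\}$, fix one of the three groups $\tau$ that contains neither index. By (9),
$$\zeta_l^T(U_i-\alpha_iv_iv_i^T)\zeta_{l'}=\sum_{h\in\tau}c_h(\mu)\,\zeta_l^TU_i(\theta^h)\zeta_{l'}+O(\delta).$$
The sum is a linear function of $\mu$ and does not otherwise depend on $\theta$. Since the original basis consists of unit vectors, there is a linear map $\Lambda=(\Lambda_1,\dots,\Lambda_m)$ on $\mathbb R^r$, independent of $\theta$, with
$$U_i=\Lambda_i(\mu)+\alpha_iv_iv_i^T+O(\delta),\qquad i=1,\dots,m.\tag{10}$$
Let $V$ be the range of $\Lambda$.

*Step 4: the $\alpha_i$ are nearly equal.* Apply (7), for the first group, at the second and third kinds of test points in (6). This shows that $\operatorname{tr}U_i$ and $\sum_i\langle E_j,U_i\rangle$ are fixed linear functions of $\mu$, up to $O(\varepsilon)$. By (10), the same holds up to $O(\delta)$ for each $\alpha_i$ and for
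$$\sum_i\alpha_i(\theta_{ij}-1/d)=\sum_i(\alpha_i-\bar\alpha)\theta_{ij},\qquad j\le r,$$
where $\bar\alpha$ is the mean of the $\alpha_i$. Thus there is a fixed linear map $\mu\mapsto(a,b)$ with
$$\sum_ia_i=0,\qquad a_i=\alpha_i-\bar\alpha+O(\delta),\qquad M_\theta(a,b)=O(\delta).$$
Its range $\mathcal E$ has dimension at most $r$. For the corresponding $\sigma$ we obtain $\sigma\|a\|\le C\delta$. Together with (10), this gives $\sigma\|U-\Lambda(\mu)-\bar\alpha\Gamma\|\le C\delta$. □

## 5 Gradient propagation

By Lemma 3, the gradient of each gate is approximately a multiple of $\Gamma$, modulo a small subspace. The multiple is zero at the inputs and one at the output. We show that each gate can change it only slightly. The contributions are weighted by the adjoints of reverse-mode differentiation [4].

*Proof of Theorem 1(2)* Put
$$G(A)=g^{env}(A,0)=\min_{y\in[-1,1]^r}H(A,y).$$
Let $\varepsilon$ be any number larger than the error of $g^S$. We may assume $\varepsilon\le1/4$. Apply Lemma 1 on the slice $u=0$. Adding unused variables if necessary, we obtain a convex circuit in $(A,w)$, with $w\in W\subset\mathbb R^{r-1}$, such that
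$$\varphi(A)=\min_{w\in W}\varphi_L(A,w)\quad\text{satisfies}\quad|\varphi-G|\le\varepsilon\text{ on }\mathcal A .$$
Fix a minimizer $w(A)$ for each $A$.

*Step 1: the envelope.* The column sums of $\theta$ give $\sum_iv_i^TE_jv_i=0$. Hence $G\ge\langle\Gamma,\cdot\rangle$. Equality holds at $A$ if, for some $y\in[-1,1]^r$, each $v_i$ is an eigenvector for the largest eigenvalue of $A_i+\sum_jy_jE_j$.

Define $A^\theta$ by $A_i^\theta=-\frac12(I-v_iv_i^T)$. Then $G(A^\theta)=\langle\Gamma,A^\theta\rangle=0$. For a test point $A\in\mathcal T(\theta)$, the point $A'=(5A^\theta-A)/4$ lies in $\mathcal A$, and
$$G(A)=\langle\Gamma,A\rangle,\qquad G(A')=\langle\Gamma,A'\rangle.\tag{11}$$
Indeed, for $A=(-E_j,\dots,-E_j)$ take $y=e_j$ and $y=-e_j/4$, respectively. In all other cases take $y=0$.

If $\xi$ is a unit vector with $(\xi^Tv_i)^2=1-t^2$ and $t\ge0$, then $\|\xi\xi^T-v_iv_i^T\|=\sqrt2\,t$. Therefore
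$$\xi^T(A_i^\theta+\Delta_i)\xi\le v_i^T\Delta_iv_i-t^2/2+\sqrt2\,t\|\Delta_i\|\le v_i^T\Delta_iv_i+\|\Delta_i\|^2 .$$
Taking $y=0$, we obtain
$$G(A^\theta+\Delta)\le\langle\Gamma,\Delta\rangle+\|\Delta\|^2\qquad(\|\Delta\|\le1/2).\tag{12}$$

*Step 2: the output.* All derivatives below are taken at $P^\theta=(A^\theta,w(A^\theta))$. Define the remainders
$$R_j(A)=\varphi_j(A,w(A))-\varphi_j(P^\theta)-\big\langle\nabla\varphi_j,\,(A,w(A))-P^\theta\big\rangle\ \ge0,$$
and let $\ell(A)=\varphi(A^\theta)+\langle\nabla_A\varphi_L,A-A^\theta\rangle$. Optimality of $w(A^\theta)$ gives $\langle\nabla_w\varphi_L,w(A)-w(A^\theta)\rangle\ge0$, so
$$0\le R_L\le\varphi-\ell .$$
In particular $\ell\le G+\varepsilon$ on $\mathcal A$, while $\ell(A^\theta)\ge-\varepsilon$. By (12),
$$\langle\nabla_A\varphi_L-\Gamma,\Delta\rangle\le\|\Delta\|^2+2\varepsilon.$$
Taking $\|\Delta\|=\sqrt\varepsilon$ yields
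$$\|\nabla_A\varphi_L-\Gamma\|\le3\sqrt\varepsilon.\tag{13}$$
Hence $R_L\le C_0$ on $\mathcal A$, for a constant $C_0\ge10$ depending only on $r,d,m$. At a test point, (11) gives
$$\ell(A)=5\ell(A^\theta)-4\ell(A')\ge G(A)-9\varepsilon.$$
Thus $R_L\le10\varepsilon$ on $\mathcal T(\theta)$.

*Step 3: the other gates.* Let $\rho_{ji}\ge0$ be the partial derivatives of $h_j$. Define the adjoints by
$$\pi_L=1,\qquad\pi_i=\sum_{j:\,i\in J_j}\pi_j\rho_{ji}\quad(i<L).\tag{14}$$
Thus $\pi_j$ is the sum, over all paths from $L$ to $j$, of the products of the $\rho$'s. Convexity of $h_j$ gives $R_j\ge\sum_{i\in J_j}\rho_{ji}R_i$. All remainders are nonnegative, so iterating this inequality gives $\pi_jR_j\le R_L$.

For each gate $j<L$, Lemma 3 now applies to $e_\theta=\pi_jR_j/C_0$, with
$$\psi(A)=\big(\varphi_j(A,w(A)),\,w(A)\big),\qquad \mu=\frac{\pi_j}{C_0}(1,-\nabla_w\varphi_j),\qquad U=\frac{\pi_j}{C_0}\nabla_A\varphi_j .$$
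The map $\psi$ has $r$ components because there are only $r-1$ auxiliary variables. The map $\mu$ is bounded because all derivatives are continuous on $\mathcal A\times W$. Let $\Theta_j',V_j,\sigma_j$ be the resulting objects, for a value of $\nu$ chosen below.

For an input put $V_j=\mathbb R\,\nabla_A\varphi_j$, and for the output put $V_L=\{0\}$. In both cases take $\Theta'_j=\Theta$ and $\sigma_j\equiv1$. None of the spaces $V_j$ depends on $\theta$.

If $\theta$ lies in all $\Theta_j'$ and all $\sigma_j(\theta)>0$, we can write
$$\nabla_A\varphi_j\in a_j\Gamma+\Delta_j+V_j,\qquad\pi_j\|\Delta_j\|\le C\delta/\sigma_j ,\tag{15}$$
with $a_j=0$ at the inputs and, by (13), $a_L=1$. If $\pi_j=0$, the bound is trivial.

*Step 4: summation.* For a gate $j$ let $V_j^+=V_j+\sum_{i\in J_j}V_i$. Its dimension is at most $(2k+1)r$. Take $\nu=c_1L^{-1/q}$, where $c_1>0$ is small and depends only on $r,d,m$. By Lemmata 2 and 3, with probability at least $3/4$ every gate satisfies
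$$\theta\in\Theta'_j,\qquad\operatorname{dist}(\Gamma,V_j^+)\ge\nu,\qquad\sigma_j\ge c_1/L .$$
Since $\Pr[\sigma_j\le t]\le Ct$, the expectation of $\min(1/\sigma_j,L/c_1)$ is at most $C\log(2L)$. By Markov's inequality, we can fix such a $\theta$ that also satisfies
$$\sum_j1/\sigma_j\le CL\log(2L).$$

Insert (15) into the chain rule $\nabla_A\varphi_j=\sum_{i\in J_j}\rho_{ji}\nabla_A\varphi_i$ and project orthogonally to $V_j^+$. This gives
$$\nu\Big|a_j-\sum_{i\in J_j}\rho_{ji}a_i\Big|\le\|\Delta_j\|+\sum_{i\in J_j}\rho_{ji}\|\Delta_i\| .$$
Multiply by $\pi_j$ and sum over the gates. By (14),
$$1=\sum_{\text{gates }j}\pi_j\Big(a_j-\sum_{i\in J_j}\rho_{ji}a_i\Big)\le\frac2\nu\sum_j\pi_j\|\Delta_j\|\le C\nu^{-6r-3}\sqrt\varepsilon\,L\log(2L).$$
Since $\log^2(2L)\le CL^{1/q}$, it follows that $\varepsilon\ge C^{-1}L^{-2-(12r+7)/q}$. Finally, $L\le8N$. □

## 6 Fractional terms

A single auxiliary variable can be irreplaceable even when the function is built from elementary bivariate operations. Consider the weighted sum of squares
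$$g(s,t,u)=\sum_{i=1}^m\frac{(t_i-y)^2}{s_i},\qquad y=2u^2-1,\tag{16}$$
on $[1,2]^m\times[-1,1]^m\times[-1,1]$. Apart from $y$, it uses only sums, differences and the convex outer function $x_1^2/x_2$. By Proposition 1, one auxiliary variable for $y$ gives its convex envelope.

**Theorem 2** *Let $m\ge3$. No factorization of (16) of arity $k\le m-1$ has $g^{env}$ as its multivariate McCormick relaxation without auxiliary variables.*

*Proof* Restrict all functions to $u=0$ and write $z=(s,t)$. In (4), the optimal $y$ is the mean $\bar y$ of the $t_i$ with weights $1/s_i$. Put $\omega_i(z)=(t_i-\bar y)/s_i$, so that $\sum_i\omega_i=0$, and let
$$T(z)=\{(s',t')\mid t_i'-\omega_i(z)s_i'\text{ does not depend on }i\}.$$
This subspace contains $z$. On its intersection with the box, $\omega$ is constant and $g^{env}=\sum_i\omega_i^2s_i'$ is linear.

Call a function *ruled* on an open ball $O$ if it is affine on $O\cap T(z)$ for each $z\in O$. The envelope is ruled on every ball in the box. It is affine on none, since its gradient in $t$ is $2\omega$.

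Suppose that $f_N^{cv}=g^{env}$, and consider the finite family of convex functions $f_j^{cv},-f_j^{cc}$. After shrinking $O$ finitely many times, each member is affine either on $O$ or on no ball in $O$, and is ruled either on $O$ or on no ball in $O$. Take a ruled, nonaffine member with the smallest index $j$. We may assume it is $f_j^{cv}$, the other case being symmetric.

First we show that $f_j^{cv}$ depends on at most $2k$ linear forms. An earlier nonaffine member is ruled on no ball. The points $z$ for which it is affine on $O\cap T(z)$ thus form a relatively closed set with empty interior. Take $z\in O$ outside all these sets.

Consider a constraint of (1) defined by a nonaffine member. That member is nonaffine on some segment in $O\cap T(z)$ that has $z$ in its relative interior. Combine minimizers of (1) at the two endpoints, with the weights that give $z$. The result is feasible at $z$ and satisfies the chosen constraint strictly. It is also optimal, because $f_j^{cv}$ is affine on the segment. Averaging these minimizers gives one that satisfies all such constraints strictly. By convexity, these constraints can be deleted without changing the optimal value.

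Hence $f_j^{cv}$ agrees on a dense subset of $O$ with the value of the problem that keeps only the affine bounds. Both functions are finite and convex on $O$, so they agree everywhere on $O$. Let $V$ be the span of the gradients of the affine bounds. Then $\dim V\le2k\le2m-2$, and $f_j^{cv}$ is constant on each set $\Pi_z=O\cap(z+V^\perp)$.

Now fix any $z\in O$. An affine function supporting $f_j^{cv}$ at $z$ agrees with it on $\Pi_z$, and therefore on $O\cap T(z')$ for every $z'\in\Pi_z$. The set of agreement is convex and has empty interior, so it lies in a hyperplane. Let $(a,b)\ne0$ be a normal vector. Since $(e_i,\omega_i(z')e_i)\in T(z')$, we have
$$a_i+\omega_i(z')b_i=0\qquad\text{for all }i\text{ and all }z'\in\Pi_z.$$
Some $b_i$ is nonzero. For this $i$, the function $\omega_i$ is constant on $\Pi_z$, so $\nabla\omega_i(z)\in V$.

The $m$ relatively closed sets $\{\nabla\omega_i\in V\}$ therefore cover $O$, and one of them contains a ball. On this ball the derivative of $\omega_i$ vanishes along $V^\perp$, which has dimension at least two. However,
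$$\omega_i=\sum_{l\ne i}c_l(s)(t_i-t_l),\qquad c_l(s)=\Big(s_is_l\sum_hs_h^{-1}\Big)^{-1}.$$
Suppose that its derivative along $(\dot s,\dot t)$ vanishes on a ball. Comparing coefficients in $t$ shows that every $c_l$ has zero derivative along $\dot s$, and that $\sum_{l\ne i}(\dot t_i-\dot t_l)/s_l=0$. The latter identity forces all $\dot t_l$ to be equal. Since $m\ge3$ and $c_l/c_h=s_h/s_l$, the former gives $\dot s_l=0$ for $l\ne i$. As $c_l$ has a negative derivative in $s_i$, also $\dot s_i=0$. The space of such directions is one-dimensional, a contradiction. □

## 7 Concluding remarks

In the worst case, giving one variable to each repeated subexpression is optimal among all factorizations of bounded arity. For the functions of Theorem 1 with $k\ge k_0$, the envelope is obtained with $r$ variables and a fixed length. With $r-1$ variables, the least length that gives error $\varepsilon$ lies between $\Omega(\varepsilon^{-1/p})$ and $O(\varepsilon^{-2})$. The proof uses only convex circuits, so the lower bound also holds for any other propagation rule that can be written as such a circuit with fan-in $2k$.

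Several questions remain open. The exponents in the two bounds do not match. We have not shown that the exponent of the length grows when more than one variable is removed. The arity $k_0$ of the example grows with $r$, whereas for bivariate outer functions we have treated only $r=1$, and without a rate. It would be interesting to know whether sums, products and quotients already give a strict hierarchy for every $r$.

## Appendix

### Proof of Lemma 1

Write $B_i=[a_i,-b_i]$ and $t^+=\max(t,0)$. For $M>0$, replace the first rule in (1) by
$$h_j^M(a,b)=\min_{x\in X_j}\Big\{F_j^{cv}(x)+M\sum_{i\in I_j}\big[(a_i-x_i)^++(x_i+b_i)^+\big]\Big\}.$$
Do the same for $-f_j^{cc}$, using $-F_j^{cc}$. These functions of at most $2k$ arguments are finite, convex, nondecreasing and Lipschitz. They are also nondecreasing in $M$. Applying them recursively gives functions $f_j^{cv,M}$ and $-f_j^{cc,M}$.

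We claim that these increase pointwise to $f_j^{cv}$ and $-f_j^{cc}$ as $M\to\infty$. Argue by induction on $j$. A point feasible in (1) incurs no penalty, so the limit is at most the exact value. If the limit is finite, the violations at the penalized minimizers tend to zero. A cluster point of these minimizers is then feasible in (1), and semicontinuity gives the reverse inequality.

It follows that
$$\Phi^M=f_N^{cv,M}+M\sum_{j\in S}\big[(f_j^{cv,M}-w_j)^++(w_j-f_j^{cc,M})^+\big]$$
increases to the objective of (2) at feasible points, and to $+\infty$ elsewhere. All feasible $w$ lie in the compact box $W=\prod_{j\in S}[\min F_j^{cv},\max F_j^{cc}]$. By compactness, the continuous functions $z\mapsto\min_W\Phi^M(z,\cdot)$ increase to $g^S$. The relatively open sets on which they exceed $G-\varepsilon$ are nested and cover $Z'$. Hence one value of $M$ gives the required strict bounds on all of $Z'$.

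The function $\Phi^M$ is computed by two nodes per factor and six further nodes per element of $S$: the inputs $\pm w_j$, two penalties and two sums. Finally, convolve the outer function of each gate with a smooth probability density of small support. This preserves convexity and monotonicity. Since all outer functions are Lipschitz, the uniform change in $\Phi^M$ can be made arbitrarily small. □

### Proof of Lemma 2

1. The unit vectors within distance $t$ of $T$ are covered by $Ct^{1-3r}$ balls of radius $3t$. The $i$th row of $\theta$ is a Lipschitz function of $v_i$ and has a bounded density on the $(d-1)$-dimensional simplex. Each ball therefore contains $v_i$ with probability at most $Ct^{d-1}$. The total is at most $Ct^{d-3r}$.

2. The diagonals of the matrices in $\Gamma$ are the rows of $\theta$. The event thus places $\theta$ within distance $t$ of a subspace of dimension at most $(2k+1)r$. The relevant part of this neighborhood is covered by $Ct^{-(2k+1)r}$ balls of radius $2t$, each of probability at most $Ct^{(m-1)(d-1)}$. Since $m\ge k+2$ and $d-1\ge3r$,
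$$(m-1)(d-1)-(2k+1)r\ge d-1\ge q .$$

3. The directions of $\Theta$ are the matrices with zero row and column sums. If $\|a\|=1$ and $\sum_ia_i=0$, the map $\theta\mapsto a^T\theta$ acts on these directions as an orthogonal projection followed by an isometry onto the zero-sum vectors of $\mathbb R^d$. Since $r<d$, the first $r$ coordinates of $a^T\theta$ have a density bounded by $C$, uniformly in $a$.

   Let $(a,b)\in\mathcal E$ be a unit vector. If $\|a\|$ is below a suitable constant, then $\|M_\theta(a,b)\|\ge1/2$ for all $\theta$. Otherwise the density bound applies. In both cases
$$\Pr[\|M_\theta(a,b)\|\le t']\le C(t')^r\qquad\text{for all }t'>0.$$
   The unit sphere of $\mathcal E$ has a $t$-net with at most $Ct^{1-r}$ points, and $\|M_\theta\|\le C$. If $\sigma(\theta)\le t<1$, some point of the net has an image of norm at most $Ct$. This has probability at most $Ct^{1-r}t^r=Ct$. The case $t=1$ is trivial. □
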